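# Conditional Plans versus Conditional Effects under Markov Equivalence: A Tight Exponential Gap for Binary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional plan chooses an action in response to observed covariates. The usual way to evaluate it from observational data is to identify conditional causal effects, and complete algorithms do this even when only a Markov equivalence class of causal diagrams is known. We determine how much this route can lose, for one action, binary variables and $n$ pre-treatment covariates. We construct an equivalence class of polynomial size and a positive, faithful model in which every identifiable conditional effect of the action on the outcome is within $O(n^{1/4}2^{-n/2})$ of $1/2$. In the same model, a plan whose value is identifiable succeeds with probability above $0.99$. Conversely, in this setting, plans assembled from identifiable conditional effects always retain an $\Omega(n^{1/4}2^{-n/2})$ fraction of any identifiable plan's advantage over a fair coin. The worst-case gap is therefore $\Theta(2^{n/2}/n^{1/4})$.

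## 1 Introduction

Causal analysis often serves to choose a rule for acting. Suppose that an action $X$ is to be set according to covariates $\mathbf Z$ that it does not affect. The distribution of an outcome $Y$ under the rule is then an average of the conditional effects $P_x(y\mid\mathbf z)$ (Pearl, 2000, Sec. 4.2). Given a causal diagram, these effects are handled by the algorithms of Tian (2004) and Shpitser and Pearl (2006b).

Conditional independences determine the diagram only up to Markov equivalence, and the resulting class is described by a partial ancestral graph (PAG). Motivated by the evaluation of plans, Jaber et al. (2019b) gave an algorithm for conditional effects in PAGs. Jaber et al. (2022) later gave a complete one, and Chen and Mooij (2026) extended the theory to selection bias. As a method for identifying conditional effects, this line of work cannot be improved.

In this work, we ask how far it can be improved as a method for evaluating plans. Tian (2008, Sec. 5.2) observed that, for a single action, identifying a plan appears to be equivalent to identifying $P_x(y\mid\mathbf z)$. Completeness results support this view when a plan is specified only by the variables it may read (Shpitser and Sherman, 2018; Correa and Bareinboim, 2020). When identification fails, one can retreat to plans that read fewer covariates (Zhang et al., 2020).

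A particular plan, however, needs only one linear combination of effects, and that combination may be identifiable on its own. We show that such plans can be exponentially better than those the usual route reaches, and we find the exact order of the gap. Write
$$\gamma_n=2^{n/2}n^{-1/4}.$$
For one action, binary variables and plans on $n$ pre-treatment covariates, our contributions are as follows.

1. We construct a PAG and a faithful model in which an identifiable plan succeeds with probability above $1-\varepsilon$, while every identifiable conditional effect of $X$ on $Y$ is within $84/(\varepsilon\gamma_n)$ of $1/2$ (Theorem 1).

2. We prove that the factor $\gamma_n$ is optimal up to a constant. In every PAG, a $1/(5\gamma_n)$ fraction of an identifiable plan's advantage over a fair coin is attained by a plan assembled from identifiable conditional effects (Theorem 2).

The sharp order rests on a result about the Boolean cube. There is a bounded function of degree $\lfloor n/2\rfloor$ whose top-degree Fourier coefficients have absolute sum $\Omega(\gamma_n)$ (Lemma 3). The random-sign construction in Iyer et al. (2021) loses a factor of $\sqrt n$ at this degree.

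## 2 Preliminaries

Bold capitals denote sets of variables, and lowercase letters denote values. All observed variables $\mathbf V$ take values in $\{-1,1\}$. We write $\chi_{\mathbf A}$ for the product of the variables in $\mathbf A$.

**Structural Causal Models.** We work with recursive models and their causal diagrams (Pearl, 2000). A bi-directed edge indicates a shared latent parent. As usual, a mechanism may ignore arguments that the diagram allows. The set of observed parents of nodes in $\mathbf A$ is $\mathrm{pa}(\mathbf A)$, and it may overlap $\mathbf A$. The distribution of $\mathbf A$ under an intervention on all other observed variables is
$$Q[\mathbf A]=\sum_{\mathbf u}P(\mathbf u)\prod_{V\in\mathbf A}P(v\mid \mathrm{pa}_V,\mathbf u_V).$$
In particular, $Q[\mathbf V]=P$ and $Q[\mathbf V\setminus\{X\}]=P_x$.

**Equivalence Classes.** A PAG $\mathcal P$ represents all causal diagrams with a given set of d-separations among $\mathbf V$. There is no selection bias. A *model of* $\mathcal P$ is a model whose diagram is in this class and whose observational distribution $P$ is strictly positive. It is *faithful* if every conditional independence of $P$ is a d-separation. A quantity is *identifiable* if it agrees on any two models of $\mathcal P$ that have the same $P$.

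**Hedges.** Fix an action variable $X$. We need only the following features of the hedges of Shpitser and Pearl (2006a).

**Definition 1** (Hedge). *A hedge for $\mathbf O\subseteq\mathbf V\setminus\{X\}$ in a diagram is a pair of node sets $\emptyset\ne\mathbf F'\subset\mathbf F$, with $X\in\mathbf F\setminus\mathbf F'$, such that:*

- *each of $\mathbf F$ and $\mathbf F'$ is connected by the bi-directed edges within it;*
- *every node of $\mathbf F\setminus\mathbf F'$ has a child in $\mathbf F$;*
- *every node of $\mathbf F'$ has a directed path, possibly of length zero, to $\mathbf O$ that avoids $X$.*

**Proposition 1** (Jaber et al., 2019a; Shpitser and Pearl, 2006a). *If $P_x(\mathbf o)$ is not identifiable from $\mathcal P$, then some diagram in the class contains a hedge for $\mathbf O$.*

This is the content of the soundness and completeness proofs for the algorithm IDP. When IDP succeeds, its formula holds throughout the class. When it fails, the effect is non-identifiable in some member of the class, which therefore contains a hedge. Our lower bound does not use this proposition.

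**Fourier Expansion.** Every real function of $n$ variables $\mathbf Z$ has an expansion $f=\sum_{\mathbf S\subseteq\mathbf Z}\hat f(\mathbf S)\chi_{\mathbf S}$. Here $\hat f(\mathbf S)=\mathbb E[f\chi_{\mathbf S}]$, and $\mathbb E$ without a subscript is the uniform average over the cube. The *spectrum* of $f$ consists of the sets with nonzero coefficients, and its *degree* is their largest size. If $|f|\le1$, Parseval's identity gives $\sum_{\mathbf S}\hat f(\mathbf S)^2\le1$.

## 3 Conditional Plans

In this section, we describe the plans that conditional effects can evaluate and the plans that are identifiable at all.

Call a variable *pre-treatment* if it is a non-descendant of $X$ in every diagram of the class. Fix an outcome $Y$ and a set $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$ of $n\ge1$ pre-treatment covariates.

**Definition 2** (Plan). *A plan is a function $f:\{-1,1\}^{\mathbf Z}\to[-1,1]$. It sets $X=x$ with probability $(1+xf(\mathbf z))/2$. Its value is the resulting probability that $Y=1$:*
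$$\mathrm{val}(f)=\sum_{x,\mathbf z}\frac{1+xf(\mathbf z)}2\,P_x(Y=1,\mathbf z).$$
*Its gain over a fair coin is $\mathrm{gain}(f)=\mathrm{val}(f)-\mathrm{val}(0)$. The plan is identifiable if its value is.*

Let
$$\mathcal K=\{\mathbf S\subseteq\mathbf Z:\ P_x(y\mid\mathbf s)\text{ is identifiable}\}.$$
These are the covariate sets on which a complete algorithm succeeds. Since $P_x(\mathbf s)=P(\mathbf s)$, membership is equivalent to identifiability of $P_x(y,\mathbf s)$. Hence $\mathcal K$ is closed under subsets.

**Definition 3** (Stratified Plan). *A deterministic plan $g$ is stratified if the cube can be partitioned into strata $\{\mathbf S=\mathbf s\}$, with $\mathbf S\in\mathcal K$, on each of which $g$ is constant. Different strata may use different sets $\mathbf S$. A general plan is stratified if it is a convex combination of such plans.*

The value of a deterministic stratified plan is
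$$\mathrm{val}(g)=\sum_{\text{strata}}P(\mathbf s)\,P_{g(\mathbf s)}(Y=1\mid\mathbf s).\tag{1}$$
For example, every plan that reads a fixed set in $\mathcal K$ is stratified. So is every randomized decision tree whose branches each read a set in $\mathcal K$. The definition thus allows an analyst to combine any number of calls to a complete algorithm.

To describe all identifiable plans, put
$$\theta_{\mathbf S}=\sum_x x\,\mathbb E_{P_x}[Y\chi_{\mathbf S}].$$
Because $\mathbb E_{P_x}[\chi_{\mathbf S}]$ does not depend on $x$, Definition 2 gives
$$\mathrm{gain}(f)=\frac14\sum_{\mathbf S}\hat f(\mathbf S)\,\theta_{\mathbf S}.\tag{2}$$
The next lemma shows that a hedge obstructs even the single moment $\theta_{\mathbf S}$. Its first step is a perturbation along a bi-directed tree, in the spirit of Evans (2018).

**Lemma 1.** *If a diagram contains a hedge for $\{Y\}\cup\mathbf S$, then two models with that diagram have the same positive $P$ and different values of $\theta_{\mathbf S}$.*

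*Proof.* **Step 1: a perturbation.** Fix positive kernels $p_V(v\mid\mathrm{pa}_V)$ for all $V$. Let $\mathbf C$ be a nonempty set connected by bi-directed edges, and let $h$ be a function of $\mathrm{pa}(\mathbf C)$. We claim that, for all small $\tau>0$, some model satisfies
$$Q[\mathbf A]=\prod_{V\in\mathbf A}p_V+\mathbf 1[\mathbf C\subseteq\mathbf A]\;\tau\,\chi_{\mathbf C}\,h\prod_{V\in\mathbf A\setminus\mathbf C}p_V\qquad\text{for all }\mathbf A.\tag{3}$$

Expanding $h$ in indicators of assignments, write $h=\sum_j\prod_{V\in\mathbf C}h_{V,j}(\mathrm{pa}_V)$. Choose a bi-directed spanning tree of $\mathbf C$. For each tree edge $e$ and each index $j$, let $U_{e,j}$ be an independent uniform latent sign shared by the endpoints of $e$. Give $V\in\mathbf C$ the kernel
$$p_V(v\mid\mathrm{pa}_V)+\tau^{1/|\mathbf C|}\,v\sum_jh_{V,j}(\mathrm{pa}_V)\prod_{e\ni V}U_{e,j},$$
and leave the other kernels unchanged. The new kernels sum to one and are positive for small $\tau$.

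Expand the product of the kernels over $\mathbf A$ and average over the latents. A term survives only if, on each tree edge, either neither endpoint contributes a perturbation or both do, with the same index $j$. By connectivity, either no node of $\mathbf C$ contributes, or all contribute with a common index. This proves (3).

**Step 2: two models.** Let $h'$ be the indicator that all variables in $\mathrm{pa}(\mathbf F')$ equal $1$, and let
$$h=h'\prod_{V\in\mathbf F\setminus\mathbf F'}v\,p_V(v\mid\mathrm{pa}_V).$$
This is a function of $\mathrm{pa}(\mathbf F)$, since every node of $\mathbf F\setminus\mathbf F'$ has a child in $\mathbf F$.

Apply (3) to $(\mathbf F,h)$ and to $(\mathbf F',h')$ with the same $\tau$. Since $v^2=1$, the two models have the same $Q[\mathbf V]$. An intervention on $X$ removes the first perturbation and keeps the second. With $\mathbf R=\mathbf F'\cup\{X\}$, the two values of $\theta_{\mathbf S}$ therefore differ by $\tau\Delta$, where
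$$\Delta=\sum_{\mathbf v}\chi_{\mathbf R}\;y\,\chi_{\mathbf S}\,h'\prod_{V\notin\mathbf R}p_V .$$
By continuity, it suffices to find deterministic kernels for which $\Delta\ne0$.

**Step 3: the kernels.** Let $\mathbf T=\{Y\}\cup\mathbf S\cup\mathrm{pa}(\mathbf F')$, and delete the directed edges into $\mathbf R$. Every node of $\mathbf R$ still has a directed path to $\mathbf T$. For a node of $\mathbf F'$, follow the path from Definition 1. For $X$, follow children within $\mathbf F$ towards $\mathbf F'$. In both cases stop at the first node of $\mathbf T$, which comes before any edge into $\mathbf F'$. Neither path uses an edge into $X$.

For each node outside $\mathbf T$ that can still reach $\mathbf T$, select the first edge of a shortest directed path to $\mathbf T$. The selected edges form disjoint trees directed towards the nodes of $\mathbf T$. Let $\mathbf R_T$ be the part of $\mathbf R$ in the tree of $T$. These sets partition $\mathbf R$.

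Set each $V\notin\mathbf R$ equal to the minimum of its parents along selected edges, with $\min\emptyset=1$. Then every $T\in\mathbf T$ equals $\min\mathbf R_T$. Moreover, $y\chi_{\mathbf S}h'=\prod_{T\in\mathbf T}q_T(t)$, where $q_T(1)=1$ and $q_T(-1)\in\{0,-1\}$. Hence
$$\Delta=\prod_{T\in\mathbf T}\ \sum_{\mathbf r_T}\chi_{\mathbf R_T}\,q_T(\min\mathbf r_T).$$
A factor equals $1$ if $\mathbf R_T$ is empty, and $q_T(1)-q_T(-1)\ge1$ otherwise. So $\Delta\ge1$. $\square$

**Proposition 2.** *A plan $f\not\equiv0$ is identifiable if and only if its spectrum is contained in $\mathcal K$.*

*Proof.* Suppose the spectrum is contained in $\mathcal K$. Then $\emptyset\in\mathcal K$, so $\mathrm{val}(0)$ is identifiable. Every term of (2) is identifiable as well.

Conversely, swapping the two values of a variable maps models of $\mathcal P$ to models of $\mathcal P$, and it preserves equality of observational distributions. Thus, if $f$ is identifiable, so are $f_{\mathbf t}$ and $-f_{\mathbf t}$, where $f_{\mathbf t}(\mathbf z)=f(t_1z_1,\dots,t_nz_n)$ and $\mathbf t$ is any sign vector. Half the difference of their values is $\mathrm{gain}(f_{\mathbf t})$.

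By (2), the average of $\chi_{\mathbf S}(\mathbf t)\,\mathrm{gain}(f_{\mathbf t})$ over $\mathbf t$ is $\hat f(\mathbf S)\theta_{\mathbf S}/4$. So $\theta_{\mathbf S}$ is identifiable for every $\mathbf S$ in the spectrum. By Lemma 1, no diagram in the class has a hedge for $\{Y\}\cup\mathbf S$. Proposition 1 now gives $\mathbf S\in\mathcal K$. $\square$

## 4 Plans beyond Conditional Effects

We first show that a PAG can impose an essentially arbitrary family $\mathcal K$, while leaving free how the best action depends on the covariates.

Let $\varphi$ be a formula built from the covariates using AND and OR, with $m$ leaves. A set $\mathbf S$ *satisfies* $\varphi$ if the formula is true when exactly the members of $\mathbf S$ are true. We build a network of bi-directed edges between $X$ and $Y$. It has one inner node $H$ for each leaf, labeled by that leaf's covariate $\ell(H)$.

- For a single leaf, take $X\leftrightarrow H\leftrightarrow Y$.
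- For an OR, take the union of the two networks, sharing only $X$ and $Y$.
- For an AND, take the same union and join every neighbor of $Y$ in the first network to every neighbor of $X$ in the second. Then delete the first network's edges at $Y$ and the second network's edges at $X$.

By induction,
$$\mathbf S\text{ satisfies }\varphi\iff\text{some network path from }X\text{ to }Y\text{ has all its inner labels in }\mathbf S.\tag{4}$$
For the AND step, paths in the two networks can be concatenated. Conversely, the parts of a path before its first joining edge and after its last one give paths in the two networks.

The diagram $\mathcal D_\varphi$ consists of this network together with:

- an edge $H\to\ell(H)$ for every inner node;
- edges $I\to X\leftarrow I'$ and $X\to Y$, where $I$ and $I'$ are new nodes;
- one latent parent shared by all of $\mathbf Z\cup\{Y\}$.

It has $n+m+4$ observed nodes. Let $\mathcal P_\varphi$ be its PAG.

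**Proposition 3.** *In $\mathcal P_\varphi$, every variable other than $X$ and $Y$ is pre-treatment, and $\mathcal K$ consists exactly of the sets that do not satisfy $\varphi$.*

*Proof.* Let $\mathcal D$ be any diagram in the class.

*Pre-treatment.* Take $W\notin\{X,Y\}$. By the symmetry of $I$ and $I'$, assume $W\ne I$. In $\mathcal D_\varphi$, and hence in $\mathcal D$, the node $I$ is marginally d-connected to $X$ and d-separated from $W$. So $I$ and $X$ share an ancestor in $\mathcal D$, possibly latent, while $I$ and $W$ do not. Thus $W$ is not a descendant of $X$.

*Satisfying sets.* If $\mathbf S$ satisfies $\varphi$, let $\mathbf F$ be the nodes of a path from (4), and let $\mathbf F'=\mathbf F\setminus\{X\}$. The node $X$ has the child $Y\in\mathbf F$, and each inner node has a child in $\mathbf S$. So this is a hedge for $\{Y\}\cup\mathbf S$ in $\mathcal D_\varphi$. Lemma 1 gives $\mathbf S\notin\mathcal K$.

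*Other sets.* If $\mathbf S$ does not satisfy $\varphi$, put $\mathbf W=\mathbf S\cup\{H:\ell(H)\in\mathbf S\}$. We claim that $\mathbf W\cup\{X\}$ d-separates $I$ from $Y$ in $\mathcal D_\varphi$.

A connecting path must stay within the ancestral set $\mathbf W\cup\{I,I',X,Y\}$. It cannot pass through $I'$, which has only one neighbor. All its inner nodes are therefore conditioned on, so they are colliders. After $I\to X$, the path must then follow network edges through $\mathbf W$ until it reaches $Y$. This contradicts (4).

The same separation holds in $\mathcal D$. We deduce that $\mathbf W$ blocks all back-door paths in $\mathcal D$, following the argument of Entner et al. (2013).

The nodes $I$ and $X$ are d-connected given $\mathbf W$. A connecting path in $\mathcal D$ must be into $X$, since otherwise $X$ would be an ancestor of $I$ or of a member of $\mathbf W$. If a back-door path from $X$ to $Y$ were open given $\mathbf W$, the two paths would collide at $X$. Together they would form a walk connecting $I$ to $Y$ given $\mathbf W\cup\{X\}$, which is a contradiction. Hence, throughout the class,
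$$P_x(y,\mathbf s)=\sum_{\mathbf w\setminus\mathbf s}P(y\mid x,\mathbf w)P(\mathbf w).\qquad\square$$

In the next statement, the unobserved sign $B$ is the action that succeeds for a given individual.

**Proposition 4.** *Let $\rho$ be a distribution of $(\mathbf Z,B)$ whose $\mathbf Z$-marginal is positive. There are positive, faithful models of $\mathcal P_\varphi$ in which the identities*
$$P_x(Y=1\mid\mathbf w)=\tfrac12+\tfrac x2\,\mathbb E_\rho[B\mid\mathbf w\cap\mathbf z],\qquad \mathrm{val}(f)=\tfrac12+\tfrac12\,\mathbb E_\rho[f(\mathbf Z)B]$$
*hold up to an arbitrarily small error, for all $\mathbf W\subseteq\mathbf V\setminus\{X,Y\}$ and all plans $f$.*

*Proof.* Let the latent parent of $\mathbf Z\cup\{Y\}$ be a draw from $\rho$. The covariates copy their values from it, and $Y=XB$. All other variables are independent fair coins, including one binary latent for each network edge. In this model both identities hold exactly, and $P(\mathbf w)>0$.

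Regard the model as a discrete Bayesian network with explicit latents. The unfaithful parameter values of such a network have Lebesgue measure zero (Meek, 1995). So positive, faithful parameters exist arbitrarily close to ours, and faithfulness passes to the observed margin. Continuity finishes the proof. $\square$

We will choose $\varphi$ so that $\mathcal K$ consists of the sets of size at most $k$. All plans of degree at most $k$ are then identifiable. The size of the gap is governed by
$$\Lambda(n,k)=\max\Big\{\sum_{|\mathbf S|=k}|\hat f(\mathbf S)|\ :\ |f|\le1,\ \deg f\le k\Big\}.$$
Parseval's identity gives $\Lambda(n,k)\le\binom nk^{1/2}$. We show that this is attained up to a constant at $k=\lfloor n/2\rfloor$.

The first ingredient is a counterpart, on the cube, of Szegő's lower bound on prediction error. Let $\mathcal E_j$ be the span of the characters $\chi_{\mathbf T}$ with $|\mathbf T|>j$.

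**Lemma 2.** *Let $k=\lfloor n/2\rfloor$ and $N=\binom nk$. For a weight $w:\{-1,1\}^n\to(0,1]$, define*
$$d_w(\mathbf S)=\min_{h\in\mathcal E_{|\mathbf S|}}\mathbb E\big[w\,(\chi_{\mathbf S}+h)^2\big].$$
*Then*
$$\frac1N\sum_{|\mathbf S|=k}\log d_w(\mathbf S)\ \ge\ 2\,\mathbb E\log w .$$

*Proof.* Clearly $0<d_w\le1$. Let $\lambda_j\le0$ be the average of $\log d_w$ over the sets of size $j$.

The Gram matrix $(\mathbb E[w\chi_{\mathbf S}\chi_{\mathbf T}])_{\mathbf S,\mathbf T}$ is orthogonally similar to the diagonal matrix of the values of $w$. Its determinant is therefore $\prod_{\mathbf z}w(\mathbf z)$.

Apply Gram–Schmidt in the weighted inner product, taking the characters in order of decreasing degree. The squared length of the residual of $\chi_{\mathbf S}$ is at most $d_w(\mathbf S)$, and these squared lengths multiply to the determinant. Thus
$$\sum_{j=0}^n\binom nj\lambda_j\ \ge\ 2^n\,\mathbb E\log w.\tag{5}$$

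Multiplication by $\chi_{\mathbf S}$ preserves the weighted norm. So $d_w(\mathbf S)$ is also the squared distance from the constant $1$ to
$$\chi_{\mathbf S}\,\mathcal E_{|\mathbf S|}=\mathrm{span}\{\chi_{\mathbf R}:|\mathbf R\triangle\mathbf S|>|\mathbf S|\}=\mathrm{span}\{\chi_{\mathbf R}:|\mathbf R|>2|\mathbf R\cap\mathbf S|\}.$$
This space shrinks as $\mathbf S$ grows, so $d_w$ is nondecreasing under inclusion. Averaging over a uniformly random maximal chain of sets gives $\lambda_0\le\dots\le\lambda_n\le0$.

At least half of all sets have size at most $k$. Therefore
$$2^{n-1}\lambda_k\ \ge\ \sum_{j\le k}\binom nj\lambda_k\ \ge\ \sum_{j=0}^n\binom nj\lambda_j,$$
and (5) completes the proof. $\square$

The next proof adapts Nazarov's (1997) variational method for constructing bounded functions with large coefficients. Lemma 2 allows us to impose the degree constraint as well. On the circle, the analogous result with a one-sided spectrum is due to Kislyakov (1981).

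**Lemma 3.** *For $k=\lfloor n/2\rfloor$ and $N=\binom nk$, we have $\Lambda(n,k)\ge\sqrt N/118$.*

*Proof.* Let $\Phi(t)=\sqrt{1+t^2}$, so that $|\Phi'|<1$ and $\Phi''=\Phi^{-3}\in(0,1]$. For a real vector $a=(a_{\mathbf S})_{|\mathbf S|=k}$, put
$$J(a)=\min_{h\in\mathcal E_k}\ \mathbb E\,\Phi\Big(\sum_{|\mathbf S|=k}a_{\mathbf S}\chi_{\mathbf S}+h\Big).$$
As a function of $h$, the objective is coercive and has a positive definite Hessian. The minimizer $h_a$ is therefore unique, and it is smooth in $a$ by the implicit function theorem. Write
$$u=\sum_{|\mathbf S|=k}a_{\mathbf S}\chi_{\mathbf S}+h_a,\qquad f=\Phi'(u),\qquad w=\Phi''(u).$$

Stationarity says that $\mathbb E[fh]=0$ for all $h\in\mathcal E_k$. Thus $\deg f\le k$, and also $|f|\le1$.

Let $\partial_{\mathbf S}$ denote differentiation in $a_{\mathbf S}$. Differentiating the stationarity condition gives $\mathbb E[w(\chi_{\mathbf S}+\partial_{\mathbf S}h_a)h]=0$ for all $h\in\mathcal E_k$. Since $\partial_{\mathbf S}h_a\in\mathcal E_k$, we obtain
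$$\partial_{\mathbf S}J=\hat f(\mathbf S),\qquad \partial_{\mathbf S}^2J=\mathbb E\big[w(\chi_{\mathbf S}+\partial_{\mathbf S}h_a)^2\big]\ge d_w(\mathbf S).$$

Taking $h=0$ and using Jensen's inequality gives $J(a)\le\sqrt{1+\|a\|_2^2}$. Hence $J(a)-\frac N4\sum_{\mathbf S}a_{\mathbf S}^4$ attains its maximum. At a maximizer, the first- and second-order conditions give
$$\hat f(\mathbf S)=Na_{\mathbf S}^3,\qquad d_w(\mathbf S)\le3Na_{\mathbf S}^2\qquad(|\mathbf S|=k).\tag{6}$$

By Parseval's identity, $N^2\sum a_{\mathbf S}^6\le1$. Hölder's inequality then gives $\|a\|_2^2\le N^{2/3}(\sum a_{\mathbf S}^6)^{1/3}\le1$, so $J(a)\le\sqrt2$. By Jensen's inequality,
$$\mathbb E\log w=-3\,\mathbb E\log\Phi(u)\ \ge\ -3\log J(a)\ \ge\ -\tfrac32\log2.$$
Lemma 2 now shows that the geometric mean of $d_w$ over the sets of size $k$ is at least $1/8$.

By (6), $|\hat f(\mathbf S)|\ge(d_w(\mathbf S)/3)^{3/2}/\sqrt N$. The arithmetic–geometric mean inequality yields
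$$\sum_{|\mathbf S|=k}|\hat f(\mathbf S)|\ \ge\ 24^{-3/2}\sqrt N\ >\ \sqrt N/118.\qquad\square$$

We now combine the graphical and analytic constructions.

**Theorem 1.** *Let $n\ge2$ and $0<\varepsilon<1/2$. There is a PAG over $n^{O(1)}$ binary variables, all pre-treatment except $X$ and $Y$, with a positive, faithful model and a plan $f$ on $n$ covariates, such that:*

1. *$f$ is identifiable, $\mathrm{val}(f)>1-\varepsilon$, and $\mathrm{gain}(f)>1/2-\varepsilon$;*
2. *whenever $\mathbf W\subseteq\mathbf V\setminus\{X,Y\}$ and $P_x(y\mid\mathbf w)$ is identifiable,*
$$\Big|P_x(y\mid\mathbf w)-\frac12\Big|<\frac{84}{\varepsilon\gamma_n}\qquad\text{for all }x,y,\mathbf w.$$

*Proof.* Fix $1\le k<n$ and write $\Lambda=\Lambda(n,k)$. Majority has AND/OR formulas of polynomial size (Valiant, 1984). Fixing inputs and simplifying gives a polynomial-size formula $\varphi$ that is satisfied exactly by the sets with more than $k$ covariates. By Proposition 3, the PAG $\mathcal P_\varphi$ has $\mathcal K=\{\mathbf S:|\mathbf S|\le k\}$.

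Let $f$ attain the maximum defining $\Lambda$. It is identifiable by the "if" direction of Proposition 2. On the functions of degree at most $k$, equipped with the supremum norm, define
$$L(h)=\frac1\Lambda\sum_{|\mathbf S|=k}\mathrm{sgn}(\hat f(\mathbf S))\,\hat h(\mathbf S).$$
This functional has norm one, and $L(f)=1$. By the Hahn–Banach theorem, there is a function $\nu$ on the cube with $\sum_{\mathbf z}|\nu(\mathbf z)|=1$ such that $L(h)=\sum_{\mathbf z}h(\mathbf z)\nu(\mathbf z)$ for all $h$ of degree at most $k$. Define the probability distribution
$$\rho(\mathbf z,b)=(1-\varepsilon)\max\{b\,\nu(\mathbf z),0\}+\varepsilon\,2^{-n-1}.$$
It satisfies $\mathbb E_\rho[h(\mathbf Z)B]=(1-\varepsilon)L(h)$ for every $h$ of degree at most $k$. In particular, $\mathbb E_\rho[f(\mathbf Z)B]=1-\varepsilon$.

Now let $h$ be the indicator of a stratum $\{\mathbf S=\mathbf s\}$ with $|\mathbf S|\le k$. It has at most one nonzero coefficient of degree $k$, so $|L(h)|\le2^{-|\mathbf S|}/\Lambda$. The stratum has probability at least $\varepsilon2^{-|\mathbf S|}$ under $\rho$. Thus
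$$\big|\mathbb E_\rho[B\mid\mathbf s]\big|\le\frac{1-\varepsilon}{\varepsilon\Lambda}.$$

If $P_x(y\mid\mathbf w)$ is identifiable, so is $P_x(y,\mathbf w)$, because $\mathbf W$ is pre-treatment. Marginalizing gives $\mathbf W\cap\mathbf Z\in\mathcal K$. Apply Proposition 4 with a sufficiently small error. The value of $f$ is then close to $1-\varepsilon/2$ and that of the coin is close to $1/2$, which proves part 1. Also, every identifiable conditional effect satisfies
$$\Big|P_x(y\mid\mathbf w)-\frac12\Big|<\frac1{2\varepsilon\Lambda(n,k)}.\tag{7}$$

Finally, take $k=\lfloor n/2\rfloor$. Since $\binom nk\ge2^n/(2\sqrt n)$, Lemma 3 gives $\Lambda\ge\gamma_n/(118\sqrt2)$. As $59\sqrt2<84$, part 2 follows. $\square$

By (1), every stratified plan in this model has value below $1/2+84/(\varepsilon\gamma_n)$, even if it may read all the pre-treatment variables. Knowing the true diagram would not change this, since the hedges in Proposition 3 lie in $\mathcal D_\varphi$ itself. The plan $f$ needs only the PAG.

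### 4.1 Illustrative Example

A smaller exponent is attained by an explicit deterministic plan and a PAG with linearly many nodes. Start with four covariates and $\varphi=(Z_1\wedge Z_2)\vee(Z_3\wedge Z_4)$. The network is
$$X\leftrightarrow H_1\leftrightarrow H_2\leftrightarrow Y,\qquad X\leftrightarrow H_3\leftrightarrow H_4\leftrightarrow Y,$$
with $H_i\to Z_i$. The diagram has twelve observed variables. A set is in $\mathcal K$ exactly when it contains neither $\{Z_1,Z_2\}$ nor $\{Z_3,Z_4\}$.

Consider the expression of Clauser et al. (1969),
$$c(\mathbf z)=\tfrac12\,(z_1z_3+z_1z_4+z_2z_3-z_2z_4).$$
It takes only the values $\pm1$, and its spectrum lies in $\mathcal K$. It is therefore an identifiable deterministic plan, evaluated through (2) by four covariate adjustments.

Let $\mathbf Z$ be uniform and let $B=c(\mathbf Z)$. Here and below, values are given up to the arbitrarily small error of Proposition 4. The plan $c$ has value $1$. Every identifiable conditional effect lies in $[1/4,3/4]$, so no stratified plan exceeds $3/4$.

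Now take $r$ blocks of four covariates, so that $n=4r$. Let $\varphi$ be the OR of their formulas, let $f$ be the product of the $r$ copies of $c$, and let $B=f(\mathbf Z)$ with $\mathbf Z$ uniform. Each set in the spectrum of $f$ takes exactly one covariate from every forbidden pair and has coefficient $\pm2^{-r}$. A member of $\mathcal K$ contains at most one such set. Hence, on $2n+4$ variables, $f$ is identifiable with value $1$, while all identifiable conditional effects are within $2^{-r-1}$ of $1/2$.

The conditional effects can even agree on a poor recommendation. For $r\ge3$, reset $B$ to $1$ with probability $2^{1-r}$, independently of $\mathbf Z$. Then $X=1$ is strictly better in every stratum whose effect is identifiable. The best stratified plan sets $X=1$ for everyone and has value $1/2+2^{-r}$. The identifiable plan $f$ sets $X=1$ for only half of the population and has value $1-2^{-r}$.

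### 4.2 Expressiveness

We now show that no PAG over binary variables produces a gap of larger order than that of Theorem 1.

**Theorem 2.** *In any PAG over binary variables, let $f\not\equiv0$ be an identifiable plan on $n\ge1$ pre-treatment covariates. Then $f/(5\gamma_n)$ is a stratified plan. In every model, its gain is $\mathrm{gain}(f)/(5\gamma_n)$.*

*Proof.* For a nonempty family $\mathcal K$ closed under subsets, let $\mathcal C(\mathcal K)$ be the set of plans given by Definition 3. This set is convex and symmetric, and it contains $\chi_{\mathbf S}$ for each $\mathbf S\in\mathcal K$. Put $\Gamma_0=1$ and $\Gamma_n=\Gamma_{n-1}+\gamma_n/\sqrt2$. We prove by induction on $n$ that, for every such family and every $g$ with $|g|\le1$,
$$\sum_{\mathbf S\in\mathcal K}\hat g(\mathbf S)\chi_{\mathbf S}\ \in\ \Gamma_n\,\mathcal C(\mathcal K).\tag{8}$$
The case $n=0$ is immediate. For $n\ge1$, let
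$$\mathcal B_i=\{\mathbf S\in\mathcal K:\mathbf S\cup\{Z_i\}\notin\mathcal K\}.$$

We first use the standard bound on the influences of a monotone function. Consider the function that equals $1$ when $\{Z_j:z_j=-1\}\in\mathcal K$ and equals $-1$ otherwise. Its Fourier coefficient at $\{Z_i\}$ is $|\mathcal B_i|/2^{n-1}$. By Parseval's identity, some $i$ satisfies
$$|\mathcal B_i|\le2^{n-1}/\sqrt n=\gamma_n^2/2.$$
Fix this $i$. By Cauchy–Schwarz, $\sum_{\mathbf S\in\mathcal B_i}|\hat g(\mathbf S)|\le\gamma_n/\sqrt2$. The terms of (8) indexed by $\mathcal B_i$ therefore sum to a member of $(\gamma_n/\sqrt2)\,\mathcal C(\mathcal K)$.

The remaining sets come in pairs $\mathbf S$ and $\mathbf S\cup\{Z_i\}$, where $\mathbf S$ ranges over
$$\mathcal K'=\{\mathbf S\subseteq\mathbf Z\setminus\{Z_i\}:\mathbf S\cup\{Z_i\}\in\mathcal K\}.$$
If $\mathcal K'$ is empty, we are done. Otherwise, on the half-cube $z_i=b$, the remaining terms sum to
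$$\sum_{\mathbf S\in\mathcal K'}\big(\hat g(\mathbf S)+b\,\hat g(\mathbf S\cup\{Z_i\})\big)\chi_{\mathbf S}.$$
These are the Fourier coefficients of the restriction of $g$ to that half-cube. By induction, the sum lies in $\Gamma_{n-1}\,\mathcal C(\mathcal K')$.

Reading $Z_i$ and then following a plan in $\mathcal C(\mathcal K')$, chosen according to $z_i$, gives a plan in $\mathcal C(\mathcal K)$. So the remaining terms sum to a member of $\Gamma_{n-1}\,\mathcal C(\mathcal K)$. Adding the two parts and using convexity proves (8).

We have $\Gamma_1=2\le5\gamma_1$, and $\gamma_{n-1}\le2^{-1/4}\gamma_n$ for $n\ge2$. Since $5\cdot2^{-1/4}+2^{-1/2}<5$, induction gives $\Gamma_n\le5\gamma_n$.

Finally, take $g=f$. By Proposition 2, the sum in (8) is $f$ itself. The statement about the gain follows from (2). $\square$

Let $G(n)$ be the least constant such that
$$\mathrm{gain}(f)\le G(n)\max_{g\text{ stratified}}\mathrm{gain}(g)$$
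for every PAG over binary variables, every model of it, and every identifiable plan $f\not\equiv0$ on $n$ pre-treatment covariates. Define $G_k(n)$ in the same way, restricted to cases where all members of $\mathcal K$ have size at most $k$.

**Corollary 1.** *For $n\ge2$,*
$$\frac{\gamma_n}{1344}\ \le\ G(n)\ \le\ 5\gamma_n .$$
*For each fixed $k\ge1$, $G_k(n)=\Theta(n^{(k-1)/2})$.*

*Proof.* The upper bound on $G(n)$ is Theorem 2. If all identifiable conditional effects are within $\delta$ of $1/2$, then every stratified plan has gain at most $\delta$, by comparison with the coin on each stratum. Theorem 1 with $\varepsilon=1/4$ gives $\mathrm{gain}(f)>1/4$ and $\delta=336/\gamma_n$. This proves the lower bound.

The same argument with (7) gives $G_k(n)\ge\Lambda(n,k)/8$. Iyer et al. (2021, Prop. 4) show that $\Lambda(n,k)\ge\frac12\big(\binom nk/n\big)^{1/2}$, which is of order $n^{(k-1)/2}$.

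Their Theorem 3 states that, if $|f|\le1$ and $\deg f\le k$, then
$$\sum_{|\mathbf S|=j}|\hat f(\mathbf S)|\le k^je^{\binom{j+1}2}n^{(j-1)/2}\qquad(j\ge1).$$
By Proposition 2, an identifiable $f\not\equiv0$ has degree at most $k$ here, and $f/\sum_{\mathbf S}|\hat f(\mathbf S)|$ is stratified. Summing the displayed bound over $j\le k$ gives the upper bound on $G_k(n)$. $\square$

## 5 Conclusion

A complete algorithm for conditional effects can miss almost all of the benefit that identifiable plans offer. For one action, binary variables and $n$ pre-treatment covariates, the worst-case loss in gain over a fair coin is a factor of $\Theta(2^{n/2}/n^{1/4})$. This loss occurs for positive, faithful distributions, and it persists when conditional effects are combined adaptively and at random. No method for identifying plans can improve on stratified plans by a larger order.

The plan in Theorem 1 is defined by an optimization and may be randomized, while our explicit deterministic plan attains $2^{n/4}$. Our results concern identification and do not bound the sample size needed for estimation. We leave open the order of the gap for larger domains and for sequences of actions.
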